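# Jackson Networks with Hybrid Abandonment in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hybrid-abandonment system, waiting jobs may leave some stations but not others. Curtis, Grosof and Iravani studied two stations in tandem, with abandonment only at the first. They showed that the scaled second queue is asymptotically exponential and independent of the first, and they left the extension to networks open.

We give this extension for open single-class networks with Poisson arrivals and exponential service and patience times. We allow feedback, multiple servers, and any number of bottlenecks. We assume that the parameters converge to those of a network of the same kind, that the bottlenecks have no abandonment and have idleness asymptotically proportional to $\varepsilon$, and that the idleness of the other stations stays bounded away from zero.

We prove that the stationary bottleneck queues, scaled by $\varepsilon$, converge with all moments to the stationary law of a reflected Brownian motion. They are asymptotically independent of the rest of the network. We also find the stability region to first order near the limit. For the tandem queue, we obtain the limiting mean as an explicit series and show that it lies strictly between $1/2$ and $1$.

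The reflection matrix is determined by the fate of one lowest-priority job, released while a bottleneck is idle. We show by example that it can differ from the matrices suggested by average and by marginal throughput.

## 1 Introduction

Whether a job can abandon often depends on how far it has progressed. A patient can leave a waitlist for a consultation, but a sample sent to a laboratory stays until it is tested. An order can be cancelled while it awaits approval, but not once production has begun. Such systems rarely consist of two stages in series. An inconclusive test sends the patient back to the waitlist, and several resources may be congested at once.

Curtis, Grosof and Iravani [1] gave the first heavy-traffic analysis of a *hybrid-abandonment* system. Their model is a tandem of two single-server queues with abandonment only at the first. Their main result, Theorem 3 of [1], concerns the limit in which the idleness $\varepsilon$ of the second server tends to zero. It states that the second queue length, multiplied by $\varepsilon$, becomes exponential and independent of the first. They close by proposing an extension to more complex networks.

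Two difficulties arise in a network. First, there are no linear traffic equations. The fraction of jobs that survive a station depends on the whole law of its input, so even stability cannot be read off from the routing matrix and the rates in the usual way. Second, the stations with abandonment no longer form an autonomous phase process. When a bottleneck idles, the stations it feeds become less crowded and lose fewer jobs, which offsets part of the missing flow.

We resolve both difficulties for Markovian single-class networks with arbitrary routing. The bottlenecks must be free of abandonment and have idleness of a common order; Definition 3 gives the precise setting. We prove that the scaled bottleneck queues converge, with all moments, to the stationary law of a reflected Brownian motion, independently of the other queues (Theorem 1). We assume no tail, mixing or Poisson-equation conditions.

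We also determine, to first order, which perturbations of a critical network are stable (Theorem 2). For two stations, we recover the tandem theorem of [1] and add rework, convergence of moments, and an explicit series for the tandem mean (Theorem 3).

### 1.1 Structure

Section 2 reviews related work and credits the ideas we use. Section 3 defines the networks and the data of their limits. Section 4 states the theorems, beginning with general networks and ending with two stations. Section 5 contains the proofs, and Section 6 uses examples to answer three questions about the limit.

## 2 Prior Work

Three lines of work are relevant: networks with abandonment (Section 2.1), networks without it (Section 2.2), and averaging over a modulating process (Section 2.3).

### 2.1 Tandem Queues and Networks with Abandonment

The closest work is [1]. It treats the first queue as the phase of a Markovian arrival process with infinitely many phases, and it gives sufficient conditions for an exponential limit in that class. We extend its tandem theorem, not its abstract theorems on arrival processes. In our setting there can be several heavily loaded queues, and they can affect the phase.

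Reed and Ward [2] and Huang and Zhang [3] obtain diffusion limits for Jackson-type networks with abandonment. In their regime, abandonment is slow compared with service, so it changes the drift of the limit and leaves the reflection matrix intact. In ours, a positive fraction of the jobs can abandon, and the covariance and reflection matrices change as well.

Wang et al. [4] compute performance measures of tandem queues with impatient customers numerically. Daley, Nazarathy and Wang [5] study the variance of thinned death counts in finite birth-death processes. The series in our Theorem 3 is a variance calculation of the same kind for an infinite chain.

### 2.2 Networks without Abandonment in Heavy Traffic

Reiman [6] proved the diffusion limit for generalized Jackson networks, and Chen and Mandelbaum [7] included non-bottleneck stations. Gamarnik and Zeevi [8] and Budhiraja and Lee [9] proved convergence of stationary distributions, using drift estimates over diffusion-scale time windows. Our moment bound uses such a window too. These works allow general service distributions but rely on linear flow conservation.

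Braverman, Dai and Miyazawa [10] work directly with a transform equation, the basic adjoint relationship, and deduce tightness from its limit. We follow that plan. Our main task is to show that the boundary terms, which here depend on the other queues, can be averaged. For this we prove a discrete analogue of the theorem of Reiman and Williams [11] that reflection does not occur at corners, and we borrow their backward induction over faces.

### 2.3 Markov Modulation and Averaging

Falin and Falin [12] and Hurtado-Lange and Grosof [13] combine transforms with a Poisson equation to analyze modulated queues. The latter allow countably many phases, under integrability assumptions on the solutions. Budhiraja and Liu [14] treat networks modulated by finite chains. In all three works the environment is exogenous.

For zero-drift walks in the quadrant, da Costa, Menshikov and Wade [15] classify recurrence by averaging boundary drifts over auxiliary one-dimensional chains. Our boundary laws play a similar role.

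We also use two classical devices. One is the monotone coupling with second-class particles from interacting particle systems [16]. The other is the induced chain obtained by making some queues infinite [17].

## 3 Model and Definitions

We define the networks in Section 3.1 and their phase process in Section 3.2. We then construct the limiting data (Section 3.3), define the heavy-traffic regime (Section 3.4), and recall the limit law (Section 3.5). We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are coordinatewise.

### 3.1 Hybrid-Abandonment Networks

There are stations $1,\dots,J$, and the index $0$ denotes the outside. Station $k$ has Poisson external arrivals of rate $\lambda_k\ge0$ and $c_k\ge1$ exponential servers of total rate $\mu_k>0$. Each job waiting there abandons the network at rate $\theta_k\ge0$.

After service at $k$, a job moves to $l\neq k$ with probability $P_{kl}$ and leaves with probability $P_{k0}=1-\sum_{l\ge1}P_{kl}$. The word *network* always includes two assumptions: $P$ has spectral radius less than one, and every station can be reached from a station with external arrivals.

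Let $\iota_k(x)=(1-x_k/c_k)^+$ be the fraction of idle servers at $k$. Let $e_k$ be the unit vectors and set $e_0=0$. The queue-length process $X(t)$ moves from $x$ to $x+e_l$ at rate $\lambda_l$, and to $x-e_k+e_l$ at rate
$$\mu_k(1-\iota_k(x))P_{kl}+\theta_k(x_k-c_k)^+\mathbb I\{l=0\}.$$
This chain is irreducible and nonexplosive. We denote its generator by $\mathcal G$ and call it *stable* if it is positive recurrent. The *idleness* of station $k$ is
$$\varepsilon_k=\lim_{t\to\infty}\mathbb E_0\,\iota_k(X(t)).\tag{1}$$
By Lemma 1 this is a decreasing limit. In a stable network it is the stationary fraction of idle servers.

### 3.2 The Phase Network

To *saturate* a set $S$ of stations is to keep all their servers permanently busy. The remaining stations then form a network $X^S$. Its external arrival rates are $\lambda_k+\sum_{i\in S}\mu_iP_{ik}$, and jobs routed to $S$ leave it.

Fix a nonempty set $\mathcal B$ of *bottlenecks*, with $\theta_i=0$ for $i\in\mathcal B$. Let $\mathcal A$ be the set of other stations. We write $x=(q,y)$ and $X=(Q,Y)$ for the coordinates in $\mathcal B$ and $\mathcal A$. The *phase network* is $X^{\mathcal B}$, with generator $\mathcal L$.

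When all bottleneck servers are busy, the net inflow to $j\in\mathcal B$ is
$$v_j(y)=\lambda_j+\sum_{i\in\mathcal B}\mu_iP_{ij}+\sum_{k\in\mathcal A}\mu_k(1-\iota_k(y))P_{kj}-\mu_j.\tag{2}$$
If the phase network is stable, we write $\pi$ for its stationary law and set $\bar v=\sum_y\pi(y)v(y)$.

**Definition 1 (Critical).** A network is *critical* if its phase network is stable and $\bar v=0$.

### 3.3 Effective Routing and Covariance

Start the phase network in state $y$ and add an *extra job* at $k\in\mathcal A$. This job has the lowest preemptive priority everywhere, and it abandons at the local rate while it waits. Define $g_k(y)\in[0,1]^{\mathcal B}$ by letting its $j$th coordinate be the probability that the extra job leaves the phase network for bottleneck $j$. Set $g_i=e_i$ for $i\in\mathcal B$, and $g_0=0$.

For $0\le k,l\le J$, let $a_{kl}(y)$ be the rate of moves from $k$ to $l$ when the phase is $y$ and all bottleneck servers are busy. Put $y'=y-e_k$ if $k\in\mathcal A$, and $y'=y$ otherwise. For moves of positive rate, and for $i\in\mathcal B$, define
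$$\xi_{kl}(y)=g_l(y')-g_k(y'),\qquad r_i(y)=e_i-\sum_lP_{il}\,g_l(y),\qquad \Gamma(y)=\sum_{k,l}a_{kl}\,\xi_{kl}\xi_{kl}^T.\tag{3}$$

Now suppose that the network is critical, and saturate every bottleneck except $i$. Lemma 5 shows that the resulting chain $(Q_i,Y)$ is recurrent and that its invariant measure $\psi_i$ integrates $\iota_i$. We can therefore define the *boundary law* $\nu_i$ as the probability distribution
$$\nu_i(y)\ \propto\ \sum_{n<c_i}(1-n/c_i)\,\psi_i(n,y).\tag{4}$$
It is the phase seen by an idle server at $i$.

**Definition 2 (Limiting Data).** The *covariance matrix* $\Sigma$ and the columns $R_i$ of the *reflection matrix* $R$ are
$$\Sigma=\sum_y\pi(y)\Gamma(y),\qquad R_i=\sum_y\nu_i(y)r_i(y).\tag{5}$$
We write $R=I-\tilde P^T$ and call $\tilde P$ the *effective routing matrix*.

By Lemma 4, $\Sigma$ is positive definite and $\tilde P$ is substochastic with spectral radius less than one. Our $R$ is unrelated to the near-inverse matrix of [1].

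### 3.4 Families of Networks

A *family* is a collection of networks indexed by positive numbers $\varepsilon\to0$, with $J$, $(c_k)$ and $\mathcal B$ fixed. We require $(\lambda,\mu,\theta,P)$ to converge to the parameters of a network, the *limit network*.

Superscripts $(\varepsilon)$ and $(0)$ distinguish the members from the limit, and we usually omit $(\varepsilon)$. The symbols $\nu_i$, $\Sigma$, $R$ and $\tilde P$ always refer to the limit network.

**Definition 3 (Heavy-Traffic Family).** A family is a *heavy-traffic family* if
$$\varepsilon_i/\varepsilon\to b_i\in(0,\infty)\quad(i\in\mathcal B),\qquad \liminf_{\varepsilon\to0}\varepsilon_k>0\quad(k\in\mathcal A).$$

The second condition is automatic when $\theta_k^{(0)}>0$. Indeed, saturating all other stations leaves a stable birth-death queue, and Lemma 1(c) applies.

### 3.5 Reflected Brownian Motion

Let $\tilde P$ be substochastic with spectral radius less than one, let $R=I-\tilde P^T$, let $\Sigma$ be positive definite, and let $\gamma$ have positive coordinates. The reflected Brownian motion in $\mathbb R_+^{\mathcal B}$ with drift $-R\gamma$, covariance $\Sigma$ and reflection matrix $R$ has a unique stationary law [18]. We denote this law by $\mathrm{RBM}(\gamma,\Sigma,R)$.

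We use the following characterization, due to Dai and Kurtz. See [10, Lemma 2.1 and (2.30)] and also [19].

**Fact 1.** Let $m$ be a probability measure on $\mathbb R_+^{\mathcal B}$, and let $m_i$ be probability measures on the faces $\{z_i=0\}$. Suppose that their Laplace transforms $\varphi$ and $\varphi_i$ satisfy
$$\tfrac12s^T\Sigma s\,\varphi(s)=\sum_{i\in\mathcal B}\gamma_i\,(s\cdot R_i)\big(\varphi_i(s)-\varphi(s)\big)\qquad\text{for all }s\ge0.\tag{6}$$
Then $m=\mathrm{RBM}(\gamma,\Sigma,R)$.

## 4 Main Results

We begin with the limit theorem for general networks. Here $(Q,Y)$ has the stationary law of the network with index $\varepsilon$.

**Theorem 1.** *Consider a heavy-traffic family, and let $\gamma_i=\mu_i^{(0)}b_i$. Its members are stable for small $\varepsilon$, its limit network is critical, and $\bar v^{(\varepsilon)}/\varepsilon\to-R\gamma$. Moreover,*
$$(\varepsilon Q,Y)\ \Rightarrow\ \mathrm{RBM}(\gamma,\Sigma,R)\otimes\pi^{(0)}.$$
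*For some $\kappa>0$ we have $\limsup_{\varepsilon\to0}\mathbb E\,e^{\kappa(\varepsilon|Q|+|Y|)}<\infty$, so all joint moments converge. If there is one bottleneck, the limit of $\varepsilon Q$ is exponential with mean $\Sigma/(2\gamma R)$.*

The proof is in Section 5.7.

As in [1], this theorem describes the load through idleness. In a network with abandonment, the idleness is not known in advance. The next theorem recovers it from $\bar v$, and so acts as a first-order traffic equation.

**Theorem 2.** *Consider a family whose limit network is critical, and suppose that $\bar v^{(\varepsilon)}/\varepsilon\to-R\gamma$ for some $\gamma\in\mathbb R^{\mathcal B}$.*

*(a) If every $\gamma_i>0$, the networks are stable for small $\varepsilon$ and form a heavy-traffic family with $b_i=\gamma_i/\mu_i^{(0)}$.*

*(b) If some $\gamma_i<0$, the networks are unstable for all small $\varepsilon$.*

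The proof is in Section 5.8.

Finally, we specialize to two single-server stations with fixed rates $\mu_1>\mu_2$. Jobs arrive at station 1 at rate $\lambda$, abandon its queue at a fixed rate $\theta>0$, and proceed to station 2 if served. After station 2, a job returns to station 1 with a fixed *rework probability* $p\in[0,1)$. The model of [1] is the case $p=0$.

With Poisson input of rate $\alpha$, station 1 has stationary law and throughput
$$\pi_n(\alpha)\propto\prod_{m=0}^{n-1}\frac{\alpha}{\mu_1+m\theta},\qquad \tau(\alpha)=\mu_1(1-\pi_0(\alpha)).$$
The function $\tau$ increases from $0$ to $\mu_1$, and $\tau(\alpha)<\alpha$. Let $\alpha_*$ solve $\tau(\alpha_*)=\mu_2$, and put $\lambda_*=\alpha_*-p\mu_2>0$. Write $\pi_n=\pi_n(\alpha_*)$ and $\bar\pi_n=\sum_{m>n}\pi_m$, and set
$$g(n)=\frac{\mu_1\pi_0\bar\pi_n}{\alpha_*\pi_n},\qquad M_0=1-\frac{\mu_1}{\mu_2}\sum_{n\ge0}g(n)\,(\pi_{n+1}-\pi_0\bar\pi_n).\tag{7}$$
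Let $\nu$ be the boundary law of station 2 at $\lambda=\lambda_*$. We write $\pi(g)$ and $\nu(g)$ for the means of $g$ under $\pi$ and $\nu$.

**Theorem 3.** *In this two-station system, let $\lambda\uparrow\lambda_*$. The system is eventually stable, and*
$$\varepsilon_2\sim\frac{\pi(g)\,(\lambda_*-\lambda)}{\mu_2\,(1-p\,\nu(g))}.$$
*The variable $\varepsilon_2Q$ is asymptotically independent of $Y$. It converges, with all moments, to an exponential variable with mean*
$$M_p=\frac{M_0-p\,\pi(g)}{1-p\,\nu(g)}.$$
*In the tandem case $p=0$, the mean is the series $M_0$, and $\tfrac12<M_0<1$.*

The proof is in Section 5.9.

## 5 Proofs

Lemmas 1–3 use monotonicity to turn positive idleness into a Lyapunov function. Lemma 4 corrects the bottleneck queues so that their drift is constant away from the boundary. Lemmas 5–7 construct the boundary laws, show that corners are negligible, and average out the phase. The three theorems then follow.

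The positive constants $C$ and $\kappa$ may change from line to line. They do not depend on the state or on small $\varepsilon$. We use three standard facts.

* **(F1)** In a stable network, suppose that $\Phi,f\ge0$, that $u$ is bounded, and that $\mathcal G\Phi\le u-f$. Then $\mathbb Ef(X)\le\mathbb Eu(X)$. This follows from Dynkin's formula and the ergodic theorem.
* **(F2)** In a stable network, $\mathbb E\,\mathcal Gf(X)=0$ for every Lipschitz $f$. Indeed, (F1) with $\Phi=|x|$ shows that the total jump rate has finite mean. The balance equations then give the claim for bounded $f$, and truncation gives the rest.
* **(F3)** From a fixed state and over a finite horizon, the path law is continuous in the parameters in total variation, and $\mathbb E_xX(t)$ is continuous. This holds because the population is at most $|x|$ plus a Poisson variable.

Let $w=(I-P)^{-1}\mathbf 1$ and $\bar w=\max_kw_k$. Thus $w_k\ge1$ is the mean number of stations visited by the routing chain started at $k$, counted with repetition, and $w_k-\sum_{l\ge1}P_{kl}w_l=1$.

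### 5.1 The Monotone Coupling

We build all copies of a network from common arrival streams and common Poisson clocks $(k,m,l)$, $m\ge1$. For $m\le c_k$ the clock is a *service clock* of rate $\mu_kP_{kl}/c_k$. For $m>c_k$ its rate is $\theta_k\mathbb I\{l=0\}$. A ring is *used* if $X_k\ge m$, and it then moves one job from $k$ to $l$.

**Lemma 1.** *Let $X$ and $X'$ start from $x\le x'$. Let $D=X'-X$, and let $N(t)$ count the rings in $[0,t]$ used by $X'$ but not by $X$.*

*(a) We have $D(t)\ge0$. If $x'=x+e_k$, then $D(t)$ is zero or a unit vector, and it marks the position of an extra job. The route of this job is an initial segment of a path of the routing chain.*

*(b) $\mathbb E[w\cdot D(t)]\le w\cdot D(0)-\mathbb EN(t)$.*

*(c) For every set $S$, every $k\notin S$ and every $t\ge0$,*
$$\varepsilon_k-t\sum_{i\in S}\mu_i\varepsilon_i\ \le\ \mathbb E_0\,\iota_k(X^S(t))\ \le\ \mathbb E_0\,\iota_k(X(t)).$$

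*Proof.* The difference changes only when a clock $(k,m,l)$ rings with $X_k<m\le X'_k$. Then $D_k\ge1$, and $D$ changes by $e_l-e_k$. At a service ring, the destination has law $P_{k\cdot}$ independently of the past. This proves (a). In particular, a network started empty increases stochastically in $t$, and it is dominated by its stationary law if it has one.

Each such service ring lowers $w\cdot D$ by $1$ on average, and each such abandonment lowers it by $w_k\ge1$. Hence $w\cdot D+N$ is a supermartingale, which proves (b).

For (c), construct $X^S$ by treating every service ring at $S$ as used. If both processes start empty, then $X^S\ge X$ outside $S$. This gives the upper bound.

Now start $X^S$ empty at time $t_0$ instead. Outside $S$, it stays below $X$ until $X$ leaves a service ring at $S$ unused. The probability that this happens by time $t_0+t$ is at most $\sum_{i\in S}\mu_i\int_{t_0}^{t_0+t}\mathbb E_0\iota_i(X(s))\,ds$. Letting $t_0\to\infty$ gives the lower bound. ∎

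### 5.2 From Idleness to Stability

Let $U_k(t)$ count the unused service rings at $k$ in $[0,t]$. By monotonicity, $\mathbb E_0U_k(t)\ge\mu_k\varepsilon_kt$. Define
$$F_t(x)=\mathbb E_x[w\cdot X(t)]-w\cdot x,\qquad V_t(x)=\frac1t\int_0^t\mathbb E_x[w\cdot X(s)]\,ds.$$

**Lemma 2.** *The following hold, with $C$ depending only on upper bounds for $\bar w$, $|\lambda|$ and $|\mu|$.*

*(a) From the empty state, $\operatorname{Var}X_k(t)\le Ct$ and $\operatorname{Var}U_k(t)\le Ct$.*

*(b) $F_t$ is nonincreasing in $x$. If $0\le n\le\mu_k\varepsilon_kt$ and $x_k\ge n+c_k$, then $F_t(x)\le F_t(0)-n+C\sqrt t$.*

*(c) We have $0\le V_t(x+e_k)-V_t(x)\le\bar w$ and $V_t(0)\le F_t(0)$. For $0<\eta\le1/(2\bar w)$,*
$$\mathcal Ge^{\eta V_t}\le\eta e^{\eta V_t}\big[(1-\eta\bar w)F_t/t+C\eta\big].$$

*Proof.* (a) By Lemma 1, adding one job to $x$ changes $\mathbb E_xX_k(s)$ by at most $1$ and $\mathbb E_xU_k(s)$ by at most $\bar w$. The Doob martingales of $X_k(t)$ and $U_k(t)$ therefore have bounded jumps. They have finite variation, so their variances are the expected sums of their squared jumps.

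Jumps occur only at arrivals, service rings and actual abandonments. From the empty state there are no more abandonments than external arrivals. The expected number of jumps is thus at most $(2|\lambda|+|\mu|)t$.

(b) Monotonicity follows from Lemma 1(b). Next, couple copies started at $0$ and $x$. If $N(t)\le n$, then $D_k\ge c_k$ throughout $[0,t]$, so the upper copy uses every service ring at $k$. Hence $N(t)\ge\min(n,U_k(t))$, where $U_k$ belongs to the lower copy. By (a), $\mathbb EN(t)\ge n-C\sqrt t$. Now apply Lemma 1(b).

(c) The first two claims follow from Lemma 1. The backward equation gives $\mathcal GV_t=F_t/t$. Each jump $\Delta$ of $V_t$ satisfies $|\Delta|\le\bar w$, so
$$e^{\eta\Delta}-1\le\eta\Delta+\eta^2\bar w|\Delta|=\eta(1-\eta\bar w)\Delta+2\eta^2\bar w\Delta^+.$$
Abandonments have $\Delta^+=0$, and the other transitions have total rate at most $|\lambda|+|\mu|$. Summing over the transitions proves the claim. ∎

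**Lemma 3.** *A network is stable if and only if every $\varepsilon_k$ is positive. In that case there are positive constants $t,\eta,\kappa,C$ and a finite set $K$ such that, for every network with sufficiently close parameters, its function $V=V_t$ satisfies*
$$V(x)\ge\kappa|x|-C,\qquad \mathcal Ge^{\eta V}\le-\kappa e^{\eta V}+C\,\mathbb I_K.\tag{8}$$
*These networks are stable, and their stationary laws converge in total variation as their parameters converge to those of the given network.*

*Proof.* A stable network has positive idleness by irreducibility. Conversely, suppose that every $\varepsilon_k$ is positive. Since $\mathbb P_0(X_k(t)<c_k)\ge\varepsilon_k$, Lemma 2(a) and Chebyshev's inequality give
$$\mathbb E_0X_k(t)\le c_k+\sqrt{Ct/\varepsilon_k}.$$
Thus $F_t(0)=O(\sqrt t)$. Apply Lemma 2(b) with $n=t\min_k\mu_k\varepsilon_k$. For a large fixed $t$, we obtain an integer $n_0$ with $F_t(n_0e_k)\le-2$ for all $k$.

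By (F3), $F_t(n_0e_k)\le-1$ for all nearby parameters. By monotonicity, $F_t\le-1$ outside $K=\{x:\max_kx_k<n_0\}$. Lemma 2(c) with small $\eta$ gives the drift bound in (8).

For the lower bound, note that $\frac d{ds}\mathbb E_xX_k(s)\ge-\mu_k-\theta_k\mathbb E_xX_k(s)$. Hence $\mathbb E_xX_k(s)\ge e^{-\theta_ks}x_k-\mu_ks$.

Foster's criterion now gives stability, and (F1) gives tightness of the stationary laws. Every limit point solves the limiting balance equations, so the laws converge. ∎

### 5.3 The Corrected Queue Length

We add to each bottleneck queue the expected contribution of the jobs now in the phase network.

**Lemma 4.** *Suppose that the phase network is stable. There is a function $h\ge0$ with $h(0)=0$,*
$$h(y+e_k)-h(y)=g_k(y),\qquad \mathcal Lh=\bar v-v.$$
*Let $W=q+h(y)$. For every function $f$ on $[-1,\infty)^{\mathcal B}$,*
$$\mathcal Gf(W)=\sum_{k,l}a_{kl}\big[f(W+\xi_{kl})-f(W)\big]-\sum_{i\in\mathcal B}\mu_i\iota_i\sum_lP_{il}\big[f(W+\xi_{il})-f(W)\big].\tag{9}$$
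*In addition:*

*(a) $\sum a_{kl}\xi_{kl}=\bar v$, $\ \sum_lP_{il}\xi_{il}=-r_i$, $\ |\xi_{kl}|\le2$, and $\sum a_{kl}|\xi_{kl}|\le C$.*

*(b) $w_{\mathcal B}\cdot W\le w\cdot x$, and $\sum_{j\in S}w_j[r_i(y)]_j\ge1$ whenever $i\in S\subseteq\mathcal B$.*

*(c) $\kappa\|s\|^2\le s^T\Gamma(y)s\le C\|s\|^2$ for all $s$ and $y$.*

*(d) In a family whose limit has a stable phase network, $g_k^{(\varepsilon)}(y)\to g_k^{(0)}(y)$.*

*Proof.* In the phase network, let
$$h_t(y)=\int_0^t\big(\mathbb E_yv(Y(s))-\mathbb E_0v(Y(s))\big)\,ds.$$
By (2), $h_t(y+e_k)-h_t(y)$ is the expected difference between the numbers of jobs that two coupled copies send to the bottlenecks by time $t$. By Lemma 1(a), it increases to $g_k(y)$. Thus $h_t$ converges to a function $h$ with the stated increments. The backward equation gives $\mathcal Lh_t(y)=\mathbb E_yv(Y(t))-v(y)$, and letting $t\to\infty$ yields $\mathcal Lh=\bar v-v$.

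A move from $k$ to $l$ changes $W$ by $\xi_{kl}$, which proves (9).

(a) We have $\sum a_{kl}\xi_{kl}=v+\mathcal Lh=\bar v$. The next two claims follow from (3). For the last claim, all moves other than abandonments have bounded total rate, and abandonments have $\xi_{k0}\le0$. Since $\bar v$ is bounded, the total contribution of abandonments is bounded too.

(b) By Lemma 1(a), $[g_l(y)]_j$ is at most the probability that the routing chain from $l$ first enters $\mathcal B$ at $j$. Hence $w_{\mathcal B}\cdot g_l(y)\le w_l$. This proves the first claim and gives $w_{\mathcal B}\cdot r_i(y)\ge1$. The coordinates $j\ne i$ of $r_i(y)$ are nonpositive, so dropping some of them preserves this inequality.

(c) Write the matrix with columns $r_i(y)$ as $I-\tilde P(y)^T$. Then $\tilde P(y)$ is substochastic, and (b) gives $\tilde P(y)w_{\mathcal B}\le w_{\mathcal B}-\mathbf 1$. Its spectral radius is therefore less than one, and the entries of $(I-\tilde P(y))^{-1}$ lie in $[0,\bar w]$. The same holds for the averaged matrix $\tilde P$. By Jensen's inequality,
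$$s^T\Gamma(y)s\ge\sum_{i\in\mathcal B}\mu_i\,(s\cdot r_i(y))^2\ge\kappa\|s\|^2.$$
The upper bound follows from (a).

(d) In the limit phase network, the copy without the extra job empties infinitely often. On each such occasion, an extra job that is still present leaves before the next arrival with probability bounded below. Its exit time is therefore almost surely finite. The claim follows from (F3), applied to the coupled pair. ∎

If the full network is also stable, then (F2) applied to $W$ gives the *balance equation*
$$\bar v+\sum_{i\in\mathcal B}\mu_i\,\mathbb E[\iota_i\,r_i(Y)]=0.\tag{10}$$

### 5.4 Existence of the Boundary Laws

**Lemma 5.** *Consider a family whose limit has a stable phase network. Take $V,\eta,K$ from Lemma 3, applied to the phase networks. Fix $i\in\mathcal B$ and put $\Phi_\delta=e^{\eta V(y)-\delta q_i}$. There is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$ and all small $\varepsilon\ge0$,*
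$$\mathcal G\Phi_\delta\le-\kappa\Phi_\delta+Ce^{-\delta q_i}\mathbb I_K(y).\tag{11}$$
*If the limit network is critical, then saturating $\mathcal B\setminus\{i\}$ in it gives a recurrent chain whose invariant measure integrates $\iota_i$.*

*Proof.* Idle bottlenecks only remove arrivals from the phase network, and $V$ is nondecreasing. Hence $\mathcal Ge^{\eta V}\le\mathcal Le^{\eta V}$. The transitions that change $q_i$ have bounded total rate and change $V$ by a bounded amount. For $\delta\le1$, it follows that
$$\mathcal G\Phi_\delta\le e^{-\delta q_i}\mathcal Le^{\eta V}+C\delta\,\Phi_\delta.$$
Together with (8), this proves (11).

For the second claim, saturating $\mathcal B\setminus\{i\}$ leaves a critical network with one bottleneck and the same phase network. In it $W$ is scalar and $\bar v=0$. By (9) and Lemma 4(a,c),
$$\mathcal G\log(2+W)\le-\kappa(3+W)^{-2}+C\iota_i.$$
The function $\Psi=\log(2+W)+\Phi_{\delta_0}$ has finite sublevel sets, and
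$$\mathcal G\Psi\le\big[C\iota_i-\kappa\Phi_{\delta_0}\big]+\big[Ce^{-\delta_0q_i}\mathbb I_K(y)-\kappa(3+W)^{-2}\big].$$
Outside a finite set, the first bracket is at most $-\iota_i$, because $\iota_i>0$ forces $q_i<c_i$. Outside a finite set the second bracket is nonpositive, because $W\le q_i+C$ when $y\in K$.

Thus $\mathcal G\Psi\le-\iota_i+C\,\mathbb I_{K'}$ for a finite set $K'$, and the chain is recurrent. Its invariant measure $\psi_i$ can be taken to be the expected occupation measure of one cycle from the empty state. Dynkin's formula over that cycle gives $\psi_i(\iota_i)\le\Psi(0)+C\psi_i(K')<\infty$. ∎

### 5.5 Estimates near the Boundary

Call a family *near-critical* if its limit is critical, its members are stable, and $\bar v=O(\varepsilon)$. Taking the inner product of (10) with $w_{\mathcal B}$ and using Lemma 4(b) shows that $\varepsilon_i=O(\varepsilon)$ for $i\in\mathcal B$ in such a family.

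**Lemma 6.** *In a near-critical family, the following hold for $i,j\in\mathcal B$.*

*(a) $\mathbb Ee^{\kappa|Y|}\le C$ and $\mathbb Ee^{\kappa|Y|-\delta_0Q_i}\le C\varepsilon$.*

*(b) If $j\ne i$, then $\mathbb E[\iota_j;\,Q_i\le n]=o(\varepsilon)$ for every fixed $n$.*

*Proof.* Let $f$ be smooth and convex, with bounded gradient on $[-1,\infty)^{\mathcal B}$. Both $\bar v$ and the bottleneck idleness are $O(\varepsilon)$, so (9) and (F2) give
$$\mathbb E\sum_{k,l}a_{kl}\big[f(W+\xi_{kl})-f(W)-\nabla f(W)\cdot\xi_{kl}\big]\le C\varepsilon.\tag{12}$$

(a) Take $f(z)=e^{-\delta_0z_i}$. By Lemma 4(c), we get $\mathbb Ee^{-\delta_0W_i}\le C\varepsilon$. Since $W_i\le Q_i+|Y|$, this gives $\mathbb E[e^{-\delta_0Q_i};Y\in K]\le C\varepsilon$. Now apply (F1) to (11), with $\delta=0$ and with $\delta=\delta_0$, and use the lower bound in (8).

(b) Fix $S\subseteq\mathcal B$ with at least two elements, and let $\Lambda=\sum_{j\in S}w_jW_j$. We first show that
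$$\mathbb E\frac1{1+\Lambda}\le C\varepsilon.\tag{13}$$
Use (12) with $f(z)=\|(1,z_S)\|$. Put $\zeta=(1,W_S)$ and $\xi=(0,[\xi_{kl}]_S)$, and let $\xi^\perp$ be the component of $\xi$ orthogonal to $\zeta$. The bracket in (12) is
$$\|\zeta+\xi\|-\frac{\zeta\cdot(\zeta+\xi)}{\|\zeta\|}\ \ge\ \frac{\|\xi^\perp\|^2}{2\|\zeta+\xi\|}\ \ge\ \frac{\|\xi^\perp\|^2}{6\|\zeta\|}.$$
Since $S$ has at least two elements, there is a unit vector $u$ supported on $S$ and orthogonal to $W$. Then $\|\xi^\perp\|^2\ge(u\cdot\xi_{kl})^2$. Lemma 4(c) and the bound $\|\zeta\|\le1+\Lambda$ now give (13).

Next we prove, by downward induction on the size of $S$, that
$$\mathbb E\Big[\iota_i;\ \max_{j\in S}Q_j\le n\Big]=o(\varepsilon)\qquad\text{for all }i\in S\text{ and all }n.\tag{14}$$
For $L\ge2$, let $\phi$ be a function whose derivative $\phi'(z)$ equals $1$ for $z\le L$, equals $2-\log z/\log L$ on $[L,L^2]$, and vanishes for $z\ge L^2$. Then $|\phi''(z)|\le2/((1+|z|)\log L)$ almost everywhere.

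Apply (9) and (F2) to $\phi(\Lambda)$ and expand to first order. By Lemma 4(a) and (13), the expected remainder is at most $C\varepsilon/\log L$ in absolute value. Hence
$$\sum_{l\in\mathcal B}\mu_l\,\mathbb E\Big[\iota_l\,\phi'(\Lambda)\sum_{j\in S}w_j[r_l(Y)]_j\Big]\le C\varepsilon\,\mathbb P(\Lambda\le L^2)+\frac{C\varepsilon}{\log L},$$
where $C$ does not depend on $L$.

For fixed $L$, (13) gives $\mathbb P(\Lambda\le L^2)=O(\varepsilon)$. Each term with $l\notin S$ is $o(\varepsilon)$, by (14) for $S\cup\{l\}$. There are no such terms in the base case $S=\mathcal B$. Each term with $l\in S$ is at least $\mu_l\mathbb E[\iota_l;\Lambda\le L]$, by Lemma 4(b). Therefore
$$\limsup_{\varepsilon\to0}\varepsilon^{-1}\mathbb E[\iota_i;\Lambda\le L]\le C/\log L\qquad(i\in S).$$

If $\max_{j\in S}Q_j\le n$ and $\Lambda>L$, then $Q_i\le n$ and $|Y|\ge L/\bar w-Jn$. By (a), this event has probability at most $C_n\varepsilon e^{-\kappa L}$. Letting $L\to\infty$ proves (14). The case $S=\{i,j\}$ gives (b). ∎

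### 5.6 Averaging in the Interior and on the Boundary

**Lemma 7.** *In a near-critical family, let $f:\mathbb R_+^{\mathcal B}\to[0,1]$ be Lipschitz and let $i\in\mathcal B$. Then*
$$\sum_y\big|\mathbb E[f(\varepsilon Q);Y=y]-\pi^{(0)}(y)\,\mathbb Ef(\varepsilon Q)\big|=o(1),$$
$$\sum_y\big|\mathbb E[\iota_if(\varepsilon Q);Y=y]-\nu_i(y)\,\mathbb E[\iota_if(\varepsilon Q)]\big|=o(\varepsilon).$$

*Proof.* We begin with the second claim. Set
$$\rho_\varepsilon(n,y)=\varepsilon^{-1}\mathbb E[f(\varepsilon Q);Q_i=n,Y=y].$$
By Lemma 6(a), $\rho_\varepsilon(n,y)\le Ce^{\delta_0n-\kappa|y|}$. Every sequence $\varepsilon\to0$ therefore has a subsequence along which $\rho_\varepsilon$ converges pointwise to some $\rho$.

Let $\mathcal G^i$ be the generator with $\mathcal B\setminus\{i\}$ saturated. Let $\chi$ be the indicator that $(q_i,y)$ equals a fixed pair $(n,y_0)$. Only states within one jump of this event contribute to $\mathcal G[f(\varepsilon q)\chi]$, and their rates are bounded. Thus
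$$\big|\mathcal G[f(\varepsilon q)\chi]-f(\varepsilon q)\,\mathcal G^i\chi\big|\le C_{n,y_0}\Big(\varepsilon+\sum_{j\in\mathcal B\setminus\{i\}}\iota_j\Big)\mathbb I\{q_i\le n+1\}.$$
The right side has mean $o(\varepsilon)$ by Lemma 6.

By (F2), $\rho$ solves the balance equations of the limiting generator $\mathcal G^i$. That chain is irreducible, and it is recurrent by Lemma 5. Hence $\rho$ is a nonnegative multiple of $\psi_i$. The claim follows from (4) and dominated convergence.

For the first claim, use the measures $\mathbb E[f(\varepsilon Q);Y=y]\le Ce^{-\kappa|y|}$, the generator $\mathcal L$, and the indicator of one value of $y$. The corresponding error is at most a constant times $\varepsilon+\sum_{j\in\mathcal B}\iota_j$, which has mean $O(\varepsilon)$. Every limit point is therefore a multiple of $\pi^{(0)}$. ∎

By Lemma 4, the functions $\Gamma$ and $r_i$ are uniformly bounded and converge pointwise. Lemma 7 thus implies
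$$\begin{aligned}\mathbb E[f(\varepsilon Q)\Gamma(Y)]&=\Sigma\,\mathbb Ef(\varepsilon Q)+o(1),\\ \mathbb E[\iota_if(\varepsilon Q)r_i(Y)]&=R_i\,\mathbb E[\iota_if(\varepsilon Q)]+o(\varepsilon).\end{aligned}\tag{15}$$
With $f=1$, the balance equation (10) becomes
$$\bar v+\sum_{i\in\mathcal B}\mu_i\varepsilon_iR_i=o(\varepsilon).\tag{16}$$

### 5.7 The Heavy-Traffic Limit for Networks

We now prove Theorem 1, in three parts.

#### 5.7.1 Part 1: Criticality

For small $\varepsilon$, every station has positive idleness, so the network is stable by Lemma 3.

Apply the lower bound of Lemma 1(c) with $S=\mathcal B$. Let $\varepsilon\to0$ using (F3), and then let $t\to\infty$. This shows that station $k$ of the limit phase network has idleness at least $\liminf\varepsilon_k>0$.

By Lemma 3, the limit phase network and all nearby ones are stable, and $\bar v^{(\varepsilon)}\to\bar v^{(0)}$. By (10), $\bar v^{(\varepsilon)}=O(\varepsilon)$. Hence the limit is critical and the family is near-critical. Equation (16) gives $\bar v/\varepsilon\to-R\gamma$.

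#### 5.7.2 Part 2: The Limit Law and Asymptotic Independence

Fix $s\ge0$ and apply (9) and (F2) to $e^{-\varepsilon s\cdot W}$. Taylor expansion and Lemma 4(a) give
$$\mathbb E\Big[e^{-\varepsilon s\cdot W}\Big(\frac{\varepsilon^2}2s^T\Gamma(Y)s-\varepsilon s\cdot\bar v\Big)\Big]=\varepsilon\sum_{i\in\mathcal B}\mu_i\,\mathbb E\big[\iota_ie^{-\varepsilon s\cdot W}s\cdot r_i(Y)\big]+O(\varepsilon^3).$$
We have $|W-Q|\le|Y|$. Lemma 6(a) gives $\mathbb E|Y|\le C$ and $\mathbb E[\iota_i|Y|]\le C\varepsilon$. We may therefore replace $W$ by $Q$ at a cost of $O(\varepsilon^3)$.

Consider the probability measures $\mathbb P(\varepsilon Q\in\cdot)$ and $\mathbb E[\iota_i;\varepsilon Q\in\cdot]/\varepsilon_i$ on the compact space $[0,\infty]^{\mathcal B}$. Take any subsequence along which they converge, to $m$ and $m_i$ respectively. Each $m_i$ is supported on $\{z_i=0\}$.

With the convention $0\cdot\infty=0$, the function $e^{-s\cdot z}$ is continuous on this space. Dividing by $\varepsilon^2$ and using (15), we find that the transforms of $m$ and $m_i$ satisfy (6).

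Following the idea of [10, Section 5], we use (6) to exclude mass at infinity. Let $\sigma_i=\gamma_i(m_i-m)$. For $T\subseteq\mathcal B$, let $O_T$ be the set where all coordinates in $T$ are finite, and let $E_T$ be the set where exactly those coordinates are finite.

Take $s$ with support exactly $T$. Replace $s$ by $ts$ in (6), divide by $t$, and let $t\downarrow0$. Such vectors $s$ span $\mathbb R^T$, so
$$\sum_iR_{ji}\,\sigma_i(O_T)=0\qquad(j\in T).$$
By inclusion-exclusion over the supersets of $T$, the same identity holds with $E_T$ in place of $O_T$.

Put $u_i=\sigma_i(E_T)$. For $j\in T$, we have just shown that $u_j=\sum_i\tilde P_{ij}u_i$. For $j\notin T$, we have $m_j(E_T)=0$, so $u_j=-\gamma_jm(E_T)\le0$. Hence $u^+\le\tilde P^Tu^+$, which forces $u^+=0$.

The sets $E_T$ partition the space, and each $\sigma_i$ has total mass zero. Therefore $\sigma_i(E_T)=0$ for all $i$ and $T$. If $T\ne\mathcal B$, choosing $j\notin T$ gives $m(E_T)=0$, and then $m_i(E_T)=0$ for every $i$.

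Fact 1 now identifies $m$ as $\mathrm{RBM}(\gamma,\Sigma,R)$. The first claim of Lemma 7 gives joint convergence and asymptotic independence. With one bottleneck $\varphi_i=1$, and (6) reads $\varphi(s)=(1+s\Sigma/(2\gamma R))^{-1}$.

#### 5.7.3 Part 3: Exponential Moments

Let $t=H/\varepsilon^2$ with $H\ge1$. By Part 2, the stationary median of each $X_k$ is at most $C/\varepsilon$. By monotonicity, the same is true of $X_k(t)$ started empty. Lemma 2(a) then gives $F_t(0)\le C\sqrt H/\varepsilon$.

Every station satisfies $\mu_k\varepsilon_k\ge\kappa\varepsilon$. Lemma 2(b) with $n=\kappa H/\varepsilon$ gives
$$F_t(x)\le(C\sqrt H-\kappa H)/\varepsilon\qquad\text{whenever some }x_k\ge n+c_k.$$
Fix $H$ so large that this is at most $-1/\varepsilon$, and let the constants now depend on $H$. At all other states, $F_t$ and $V_t$ are at most $C/\varepsilon$. For a small fixed $\eta_1>0$, Lemma 2(c) therefore yields
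$$\mathcal Ge^{\eta_1\varepsilon V_t}\le\varepsilon^2\big(C-\kappa e^{\eta_1\varepsilon V_t}\big).$$
By (F1), $\mathbb Ee^{\eta_1\varepsilon V_t(X)}\le C$.

It remains to compare $V_t$ with the queues. Couple copies started at $0$ and $x$. At a bottleneck $i$, the difference $D_i$ falls only at service rings unused by the lower copy. Hence $V_t(x)\ge x_i-\mathbb E_0U_i(t)$.

By (9) and Lemma 4(b), $\mathcal G(w_{\mathcal B}\cdot W)\ge w_{\mathcal B}\cdot\bar v+\sum_{i\in\mathcal B}\mu_i\iota_i$. Dynkin's formula from the empty state gives
$$\sum_{i\in\mathcal B}\mathbb E_0U_i(t)\le F_t(0)+C\varepsilon t\le C/\varepsilon.$$
Thus $\mathbb Ee^{\eta_1\varepsilon Q_i}\le C$ for each $i\in\mathcal B$. Lemma 6(a) and Hölder's inequality complete the proof of Theorem 1. ∎

### 5.8 The Stability Region near a Critical Network

We now prove Theorem 2.

(b) If the networks were stable along a sequence $\varepsilon\to0$, that sequence would be near-critical. Then (16) would give $\mu_i\varepsilon_i/\varepsilon\to\gamma_i$ for every $i\in\mathcal B$, which is impossible if some $\gamma_i<0$.

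(a) By the upper bound in Lemma 1(c), each station in $\mathcal A$ has at least the idleness it has in the phase network. By Lemma 3, that idleness is bounded away from zero.

Let $S$ be the set of bottlenecks with zero idleness, and pass to a sequence along which $S$ is constant. By Lemma 1(c), saturating $S$ does not change the idleness of the other stations. Hence $X^S$ is stable by Lemma 3. Write $\mathbb E^S$ for its stationary expectation.

The vector $\ell=\lim_{t\to\infty}\frac d{dt}\mathbb E_0Q(t)$ is nonnegative and depends only on the parameters and the idleness of the stations. We can therefore write it as
$$\ell=\mathbb E^Sv(Y)+\sum_{i\in\mathcal B\setminus S}\mu_i\varepsilon_i\Big(e_i-\sum_{j\in\mathcal B}P_{ij}e_j\Big).$$
Applying (F2) to $h(y)$ in $X^S$ gives
$$0=\bar v-\mathbb E^Sv(Y)-\sum_{i\in\mathcal B\setminus S}\mu_i\,\mathbb E^S\Big[\iota_i\sum_{k\in\mathcal A}P_{ik}g_k(Y)\Big].$$
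Adding the two identities, we obtain
$$0\le\ell=\bar v+\sum_{i\in\mathcal B\setminus S}\mu_i\,\mathbb E^S[\iota_i\,r_i(Y)].$$

If $S\ne\mathcal B$, the networks $X^S$ form a near-critical family with bottlenecks $\mathcal B\setminus S$. This family has the same phase networks and the same boundary laws as the original one. Lemma 7 therefore gives $\mathbb E^S[\iota_ir_i(Y)]=\varepsilon_iR_i+o(\varepsilon)$. If $S=\mathcal B$, the sum is empty. In both cases,
$$\bar v+\sum_{i\in\mathcal B}\mu_i\varepsilon_iR_i\ge o(\varepsilon).$$

Since $R^{-1}$ has nonnegative entries, $\mu_i\varepsilon_i/\varepsilon\ge\gamma_i-o(1)$ for every $i\in\mathcal B$. Hence $S$ is empty, and the networks are stable for all small $\varepsilon$. Equation (16) now gives $\mu_i\varepsilon_i/\varepsilon\to\gamma_i$. ∎

### 5.9 The Two-Station System

We now prove Theorem 3. Take $\mathcal B=\{2\}$ and $\varepsilon=\lambda_*-\lambda$. The phase network is station 1 with input rate $\lambda+p\mu_2=\alpha_*-\varepsilon$. The limit is therefore critical, and $\bar v/\varepsilon\to-\tau'(\alpha_*)$.

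In the limit network, $v(y)=\mu_1\mathbb I\{y\ge1\}-\mu_2$ and $\mathcal Lh=-v$. Multiply by $\pi_y$ and sum over $y\le n$. Detailed balance gives
$$\alpha_*\pi_n\big(h(n+1)-h(n)\big)=\sum_{y>n}\pi_yv(y)=(\mu_1-\mu_2)\bar\pi_n=\mu_1\pi_0\bar\pi_n.$$
Thus $g_1$ is the function $g$ in (7), and $R=1-p\,\nu(g)$. Differentiating the normalizing constant of $\pi(\alpha)$ gives
$$\tau'(\alpha_*)=\frac{\mu_1\pi_0}{\alpha_*}\sum_nn\pi_n=\pi(g)>0.$$

Theorem 2 now gives stability and the stated asymptotics of $\varepsilon_2$. Theorem 1 gives asymptotic independence and convergence of $\varepsilon_2Q$, with all moments, to an exponential law of mean $\Sigma/(2\mu_2R)$.

By (3) and (5),
$$\begin{aligned}\Sigma={}&\sum_n\pi_n\big[\lambda_*g(n)^2+p\mu_2(1-g(n))^2+(1-p)\mu_2\big]\\&+\sum_n\pi_{n+1}\big[\mu_1(1-g(n))^2+n\theta g(n)^2\big].\end{aligned}$$
Use $(\mu_1+n\theta)\pi_{n+1}=\alpha_*\pi_n$ and $\mu_1\bar\pi_0=\mu_2$. This gives
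$$\Sigma=2\mu_2-2p\mu_2\pi(g)+2\sum_ng(n)\big(\alpha_*\pi_ng(n)-\mu_1\pi_{n+1}\big)=2\mu_2\big(M_0-p\,\pi(g)\big),$$
which proves the formula for $M_p$.

For $p=0$, the first expression shows that $\Sigma>\mu_2$, so $M_0>1/2$. Finally, the ratio
$$\frac{\bar\pi_n}{\pi_n}=\sum_{m\ge1}\prod_{j=0}^{m-1}\frac{\alpha_*}{\mu_1+(n+j)\theta}\tag{17}$$
is strictly decreasing in $n$. Hence
$$\frac{\bar\pi_n}{\pi_{n+1}}=1+\frac{\bar\pi_{n+1}}{\pi_{n+1}}<1+\frac{\bar\pi_0}{\pi_0}=\frac1{\pi_0}.$$
Every term of the sum in (7) is therefore positive, and $M_0<1$. ∎

## 6 Examples

One might hope to replace each station with abandonment by a simple thinning of the flow, or to treat the bottlenecks separately. We examine three such simplifications. The first two concern the system of Theorem 3, where $\tilde P=p\,\nu(g)$.

### 6.1 Question 1: Is Effective Routing Given by Average Throughput?

In the critical phase network, the fraction of visits to station 1 that end in service is $\mu_2/\alpha_*=g(0)$. By (17), $g$ is strictly decreasing, and $\nu$ has full support.

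**Observation 1.** For every $p\in(0,1)$, we have $\tilde P<p\,\tau(\alpha_*)/\alpha_*$.

### 6.2 Question 2: Is Effective Routing Given by Marginal Throughput?

A better guess is $p\,\tau'(\alpha_*)=p\,\pi(g)$. This amounts to replacing the boundary law by $\pi$ in (5).

First take $p=0$ and a stable arrival rate. In stationarity, $Q=\sup_{t\ge0}(A(t)-B(t))$. Here $A(t)$ counts the completions at station 1 during $(-t,0]$, and $B$ is an independent Poisson process of rate $\mu_2$.

The time reversal of $Y$ is a birth-death process with the same rates. The process $A$ counts its jumps from $n$ to $n+1$, each retained independently with probability $\mu_1/(\mu_1+n\theta)$. Couple two reversed processes as in Lemma 1, using the same uniform variables for retention. Their upward jumps occur at the same times, and the higher process retains a subset of those retained by the lower. Hence $\mathbb P(Q\le n\mid Y=y)$ is nondecreasing in $y$. This agrees with the negative correlations found by simulation in [1].

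Now let $\lambda\uparrow\lambda_*$. By the proof of Lemma 7, $\mathbb P(Q=n,Y=y)/\varepsilon_2$ converges to the invariant measure $\psi(n,y)$, normalized so that $\psi(0,\cdot)=\nu$. Thus both $\nu(y)/\pi_y$ and $(\nu(y)+\psi(1,y))/\pi_y$ are nondecreasing.

If $\nu=\pi$, the balance equation at $(0,y)$ would give $\mu_2\psi(1,y)=\mu_1\pi_{y+1}$. The second ratio would then be strictly decreasing, a contradiction. So $\nu/\pi$ is nondecreasing and not constant. Since $g$ is strictly decreasing, $\nu(g)<\pi(g)$ when $p=0$.

This inequality persists for small $p$. Neither $\pi$ nor $g$ depends on $p$, so it suffices to show that $\nu$ is continuous at $p=0$. Given $p_n\downarrow0$, Lemma 7 lets us choose stable systems with rework probability $p_n$ and $\lambda_*-\lambda\downarrow0$, whose laws of $Y$ given $Q=0$ are within $1/n$ of their boundary laws in total variation. By Theorem 2, these systems form a heavy-traffic family whose limit is the critical tandem. By Lemma 7, their conditional laws converge to the tandem's boundary law, as required.

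**Observation 2.** For all sufficiently small $p>0$, we have $\tilde P<p\,\tau'(\alpha_*)$. The boundary law in (5) therefore cannot in general be replaced by $\pi$.

### 6.3 Question 3: Are the Bottlenecks Independent of Each Other?

Append to the tandem a third single-server station of rate $\mu_2$, without abandonment. Let $\mathcal B=\{2,3\}$ and $\lambda=\alpha_*-\varepsilon$. Theorems 1 and 2 apply with $\gamma_2=\gamma_3=\tau'(\alpha_*)$ and
$$R=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad \Sigma=\mu_2\begin{pmatrix}2M_0&-1\\-1&2\end{pmatrix}.$$
For this $R$, the skew-symmetry criterion of Harrison and Williams [18] says that the stationary law has product form exactly when $2\Sigma_{23}=-\Sigma_{22}$. This would require $M_0=1$, which Theorem 3 excludes.

**Observation 3.** In this three-stage line, the two bottlenecks are asymptotically independent of the first station but not of each other.

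## 7 Conclusion

We extended the hybrid-abandonment limit theorem from two stations in tandem to open Markovian single-class networks whose bottlenecks have no abandonment and have idleness of a common order. The scaled bottleneck queues converge, with all moments, to the stationary law of a reflected Brownian motion, and they become independent of the other queues. The same reflection matrix describes the stability region to first order.

Several questions remain. Our proofs use exponential distributions and a single job class, and they give no rate of convergence. We have not treated bottlenecks whose idleness is of different orders. Finally, the boundary laws are defined as invariant measures, and we have no closed form for them in general.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\mathcal B,\ Q$ | Bottlenecks and their queue lengths |
| $\mathcal A,\ Y$ | Other stations and their queue lengths |
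| $\iota_k,\ \varepsilon_k$ | Current and long-run fractions of idle servers |
| $\mathcal G,\ \mathcal L$ | Generators of the network and the phase network |
| $\pi,\ \nu_i$ | Stationary law and boundary laws of the phase |
| $v,\ \bar v$ | Net inflow to saturated bottlenecks, and its mean |
| $g_k$ | Exit probabilities of an extra job |
| $W=Q+h(Y)$ | Corrected queue length |
| $\xi_{kl},\ \Gamma,\ r_i$ | Jumps, local covariance and local reflection directions of $W$ |
| $\Sigma,\ R,\ \tilde P$ | Covariance, reflection and effective routing matrices |

## References

[1] C. Curtis, I. Grosof and S. Iravani. Tandem queues with hybrid abandonment in heavy traffic. arXiv:2610.12716, 2026.

[2] J. Reed and A. R. Ward. A diffusion approximation for a generalized Jackson network with reneging. *Proceedings of the 42nd Allerton Conference*, 2004.

[3] J. Huang and H. Zhang. Diffusion approximations for open Jackson networks with reneging. *Queueing Systems* 74, 2013.

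[4] J. Wang, H. Abouee-Mehrizi, O. Baron and O. Berman. Tandem queues with impatient customers. *Performance Evaluation* 135, 2019.

[5] D. J. Daley, Y. Nazarathy and J. Wang. Second order properties of thinned counts in finite birth–death processes. arXiv:2505.20174, 2025.

[6] M. I. Reiman. Open queueing networks in heavy traffic. *Mathematics of Operations Research* 9, 1984.

[7] H. Chen and A. Mandelbaum. Stochastic discrete flow networks: diffusion approximations and bottlenecks. *Annals of Probability* 19, 1991.

[8] D. Gamarnik and A. Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. *Annals of Applied Probability* 16, 2006.

[9] A. Budhiraja and C. Lee. Stationary distribution convergence for generalized Jackson networks in heavy traffic. *Mathematics of Operations Research* 34, 2009.

[10] A. Braverman, J. G. Dai and M. Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. *Stochastic Systems* 7, 2017. arXiv:1510.01249.

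[11] M. I. Reiman and R. J. Williams. A boundary property of semimartingale reflecting Brownian motions. *Probability Theory and Related Fields* 77, 1988.

[12] G. Falin and A. Falin. Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals. *Top* 7, 1999.

[13] D. Hurtado-Lange and I. Grosof. Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387, 2026.

[14] A. Budhiraja and X. Liu. Multiscale diffusion approximations for stochastic networks in heavy traffic. *Stochastic Processes and their Applications* 121, 2011.

[15] C. da Costa, M. Menshikov and A. Wade. Passage-times for partially-homogeneous reflected random walks on the quadrant. arXiv:2307.07458, 2023.

[16] T. M. Liggett. *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[17] G. Fayolle, V. A. Malyshev and M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

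[18] J. M. Harrison and R. J. Williams. Brownian models of open queueing networks with homogeneous customer populations. *Stochastics* 22, 1987.

[19] W. Kang and K. Ramanan. Characterization of stationary distributions of reflected diffusions. *Annals of Applied Probability* 24, 2014.
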